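# Pretraining on Random Programs Forces In-Context Universal Approximation and Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask why a *trained* model should act as a program interpreter, and prove that low pretraining loss alone forces it to. Suppose a model of any architecture has mean squared error $\delta$ at executing $m$-fold compositions of wide Gaussian ReLU networks given in its prompt. Attach one random embedding and one random readout, and freeze everything. Then, for *every* $m$ nonexpansive sequence-to-sequence maps, concatenating separately compiled prompts makes the model compute their composition with squared error $O(m^2\delta)$, up to a term that vanishes with the width. For a single $L$-Lipschitz map the rate is $O(L^{3/2}\delta)$. The constants are polynomial in the data dimension, the compiler never inspects the model, and both rates are optimal. For repeated calls we find an exact threshold: every model with loss below $1/2-1/\pi$ can be prompted to run every Boolean circuit with polynomial overhead.

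## 1 Introduction

We study when pretraining makes a frozen model programmable. Our main results are (i) an *in-context universal approximation* theorem and (ii) an *in-context composition* theorem whose only hypothesis on the model is its average loss on one fixed distribution.

Hu et al. (2026) formalize prompts as programs. They build a softmax Transformer that approximates every Lipschitz sequence-to-sequence map when given a suitable prompt, and that executes compositions when given concatenated prompts. The aim of such theory is to explain the generality of pretrained models. Existing guarantees fall into three groups, according to where the weights come from.

- **Designed weights.** One exhibits a particular interpreter (Giannou et al., 2023; Wang et al., 2023; Petrov et al., 2024; Hu et al., 2026). Training need not find it.
- **Random weights.** Untrained Transformers can be universal (Hsu & Lai, 2026; Liu et al., 2026). The prompt or embedding is solved from the weights, and pretraining plays no role.
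- **Trained weights.** Low loss transfers to downstream tasks under coverage or stability conditions (Wies et al., 2023; Tong et al., 2026). These conditions restrict the task or the model.

Coverage cannot explain universality. In dimension $N$ there are $\exp(c_N\epsilon^{-N})$ Lipschitz functions at mutual distance greater than $2\epsilon$. Under any pretraining distribution, some target therefore has an $\epsilon$-neighborhood of probability at most $\exp(-c_N\epsilon^{-N})$. An argument by density ratios needs a loss that small.

We show that a loss of $\epsilon^2/\mathrm{poly}(N)$ suffices. Our pretraining task is a population version of the experiment in Appendix G of Hu et al. (2026). The prompt lists the weights of $m$ random two-layer ReLU networks, and the label is their composition at a random input. The model may place its errors adversarially.

**Contributions.**

- **Universality from pretraining loss.** Every model with loss $\delta$ approximates all $L$-Lipschitz maps in context with squared error $O(L^{3/2}\delta)$, and this rate is optimal (Theorems 3.1 and 3.3). Polynomial width suffices for polynomial maps of fixed degree (Theorem 3.2).
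- **Compositional generalization from pretraining loss.** Every model with loss $\delta$ on random compositions executes all compositions of nonexpansive maps by prompt concatenation, with squared error $O(m^2\delta)$. This rate is also optimal (Theorems 4.1 and 4.2).
- **Exact thresholds for algorithm emulation.** With repeated calls, polynomial maps of degree $k$ are guaranteed to be executable exactly when the loss falls below an explicit constant (Theorem 4.3). The case $k=2$ gives all Boolean circuits.

**Organization.** Section 2 gives the setting. Sections 3 and 4 treat universality and composition. Section A discusses scope, Section B reviews related work, Section C collects background, and Section D contains the proofs.

**Notation.** For $u,v\in\mathbb R^D$ we normalize $\langle u,v\rangle:=u^\top v/D$ and $\|u\|^2:=\langle u,u\rangle$. The Euclidean norm is $|\cdot|$. A *Gaussian* matrix has independent $N(0,1)$ entries. The letters $C,c$ denote positive absolute constants, and subscripts show any dependence.

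## 2 Preliminaries

### 2.1 Random Programs and Pretraining Loss

Let $\sigma(t):=\sqrt2\max\{t,0\}$. Expand $\sigma=\sum_k\hat\sigma_kh_k$ in orthonormal Hermite polynomials. Put $\lambda_k:=\hat\sigma_k^2$ and $\lambda_{\ge k}:=\sum_{j\ge k}\lambda_j$.

**Definition 2.1** (Programs and Loss). A *block* is a pair $\theta=(W,V)$ of $D\times D$ matrices. It computes
$$F_\theta(z):=D^{-1/2}V\sigma(D^{-1/2}Wz).$$
A *program* $P=[\theta_1;\dots;\theta_m]$ computes $F_P:=F_{\theta_m}\circ\dots\circ F_{\theta_1}$. A *model* is any measurable map $(P,z)\mapsto T(P,z)\in\mathbb R^D$. Its *pretraining loss* is
$$\mathcal L_m(T):=\mathbb E\,\|T(P,z)-F_P(z)\|^2,$$
where $z$ and all matrices in $P$ are independent and Gaussian.

The zero model has loss $1$. Softmax Transformers with clipped outputs can have arbitrarily small loss, by stacking the emulators in Lemmas 3.1 and 3.2 of Hu et al. (2026). Tokenization, causal masks, normalization and rounding may all be part of $T$.

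### 2.2 Interfaces, Compilers and Prompting Risk

Identify the sequence domain $\mathcal C=[-1,1]^{d\times n}$ with $[-1,1]^N$, where $N=dn$. For $L\ge1$, let $\mathcal F_L$ be the class of maps $\mathcal C\to\mathcal C$ that are $L$-Lipschitz in $\|\cdot\|_\infty$. With $X$ uniform on $\mathcal C$, set
$$\mathrm d(f,g)^2:=\mathbb E_X\|f(X)-g(X)\|_\infty^2 .$$
We pad each input to a unit vector in $\mathbb R^{N+2}$:
$$y(X):=\Big(\tfrac12,\ \tfrac{X}{2\sqrt N},\ \sqrt{\tfrac34-\tfrac{|X|^2}{4N}}\Big).$$

**Definition 2.2** (Interface). An *interface* consists of independent Gaussian matrices $U_0\in\mathbb R^{D\times(N+2)}$ and $R\in\mathbb R^{D\times N}$, and a deterministic gain $\kappa$. The prompted model is
$$T_P(X):=\operatorname{clip}\Big(\frac\kappa D\,R^\top T\big(P,\,U_0\,y(X)\big)\Big),$$
where $\operatorname{clip}$ projects onto $\mathcal C$.

The interface is drawn once, independently of the model and the task. Its randomness is necessary: if $D>N+2$, a model of loss zero can vanish on the range of any prescribed $U_0$.

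**Definition 2.3** (Compiler and Risk). A *compiler* is a randomized map from the interface and subroutines $f_1,\dots,f_m$ to a program. It sees neither $T$ nor $X$. It is *modular* if it first draws shared keys without seeing the subroutines, and then outputs $P=[P_{1,f_1};\dots;P_{m,f_m}]$, where block $i$ is produced without seeing any $f_j$ with $j\ne i$. The *prompting risk* on a class $\mathcal F$ is
$$\mathcal R_m(T,\mathcal F):=\mathbb E_{U_0,R}\ \sup_{f_1,\dots,f_m\in\mathcal F}\ \mathbb E_P\ \mathrm d(T_P,\ f_m\circ\dots\circ f_1)^2 .$$

The supremum lies inside the expectation over the interface. So for 90% of interfaces, one frozen system has expected squared error at most $10\mathcal R_m$ on all targets simultaneously, and only the prompt changes.

## 3 In-Context Universal Approximation

### 3.1 Proof Strategy Overview

- **Step 1: Hide the target.** We compile each target into a program that has exactly the pretraining law when the interface is unknown. The target is stored in the correlation between the program and the interface.
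- **Step 2: Limit what errors can reach.** The ideal readout has a very large norm. The model, however, can align its error only with the conditional mean of that readout given $(P,z)$.
- **Step 3: Make that mean short.** We spread the target over Hermite degrees, using high degrees only for fine details.
- **Step 4: Freeze the interface.** The compiler uses a very noisy copy of $R$. Hypercontractivity then makes one interface good for every target.

### 3.2 From Average-Case Loss to Worst-Case Prompting

**Definition 3.1** (Reference Experiment). A *reference experiment* draws independent Gaussian $U_0$ and $P$. From these and private coins it produces finitely many vectors $r_a\in\mathbb R^D$, $a\in S$, with finite moments. For fixed $X$, put $z=U_0y(X)$. A *replica* $(r'_a)$ is a conditionally independent copy of $(r_a)$ given $(P,z)$.

**Lemma 3.1** (Transfer). *Fix a reference experiment, a finite family of targets $g_\tau:\mathcal C\to\mathcal C$ indexed by $\tau\in\mathcal T$, and vectors $c_{\tau,a}\in[-1,1]^N$. Let $\epsilon\in(0,1)$, $\kappa_0\ge0$ and $\mathsf A\ge1$. Assume the following.*

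1. **Hiding.** *For each $\tau$, a randomized procedure maps independent Gaussian $U_0$ and $\widehat R\in\mathbb R^{D\times N}$ to $(P,(r_a))$. The triple $(U_0,P,(r_a))$ has the reference law, and $\kappa_0\widehat R=\sum_ar_ac_{\tau,a}^\top$.*
2. **Concentration.** *For every $X$, the variables $\langle r_a,F_P(z)\rangle$ and $\langle r_a,r'_{a'}\rangle$ are within $(\epsilon/|S|)^4$ in $L^2$ of deterministic numbers $b_a(X)$ and $Q_{aa'}(X)$.*
3. **Signal and overlap.** *For all $\tau$, $X$ and $\ell\le N$, the vector $c=(c_{\tau,a,\ell})_a$ satisfies $|c^\top b(X)-g_\tau(X)_\ell|\le2\epsilon$ and $c^\top Q(X)c\le\mathsf A$.*

*Put $q=2+\log|\mathcal T|$, $\eta=\epsilon/\sqrt q$ and $\kappa=\kappa_0/\eta$. Compile $\tau$ by running its procedure on $\widehat R=\eta R+\sqrt{1-\eta^2}R'$, with $R'$ a fresh Gaussian matrix. If $D\ge2\kappa_0^2q\epsilon^{-6}(q+\log(2N/\epsilon))$, then every model satisfies*
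$$\mathbb E_{U_0,R}\max_\tau\mathbb E_P\,\mathrm d(T_P,g_\tau)^2\le C\big(\epsilon+\mathsf A\,\mathcal L_m(T)\big).$$

*Proof.* See Section D.1. ∎

The loss is multiplied only by the overlap $\mathsf A$. The gain and the number of targets affect only the width. The next lemma keeps $\mathsf A$ small.

**Lemma 3.2** (Spreading over Degrees). *Let $J\ge2$ be a power of two. There are linear operators $p_1,\dots,p_{J-1}$ from bounded measurable functions on $\mathcal C$ to polynomials, with $\deg p_k[u]\le k$ and $\|p_k[u]\|_\infty\le CJ^{3/2}\|u\|_\infty$, such that the following holds. If $g:\mathcal C\to[-1,1]$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, and $\|u-g\|_\infty\le1/J$, then pointwise*
$$\Big|\sum_k\lambda_kp_k[u]-g\Big|\le\frac{CN^{3/2}\Lambda}{J},\qquad \sum_k\lambda_kp_k[u]^2\le CN^{9/4}\Lambda^{3/2}.$$

*Proof.* See Section D.2. ∎

### 3.3 Universality and Its Optimal Rate

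**Theorem 3.1** (Pretraining Forces In-Context Universality). *Let $\epsilon\in(0,1)$ and $\log D\ge(2NL/\epsilon)^C$. There are a gain and an explicit compiler such that every model $T$ satisfies*
$$\mathcal R_1(T,\mathcal F_L)\le\epsilon+CN^{9/4}L^{3/2}\,\mathcal L_1(T).$$

*Proof.* This is the case $m=1$ of Theorem 4.1. ∎

**Remark 3.1** (Prompts Are Portable Programs). The same compiler serves all models, including the exact executor $T=F$. So each compiled program computes its target through the interface, and each model with low loss runs it faithfully.

Describing an arbitrary Lipschitz map takes exponentially many bits in $N$. For succinct targets the width can be polynomial. Let $\mathcal P_k$ be the class of polynomial maps $\mathcal C\to\mathcal C$ of degree at most $k$. For example, a rescaled gradient step for least squares is cubic in the data and the iterate.

**Theorem 3.2** (Polynomial Width). *Let $k\ge1$, $\epsilon\in(0,1)$ and $D\ge(2N/\epsilon)^{C_k}$. There are a gain and an explicit compiler such that every model satisfies*
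$$\mathcal R_1(T,\mathcal P_k)\le\epsilon+Ck^{3/2}\mathcal L_1(T).$$

*Proof.* See Section D.4. ∎

**Theorem 3.3** (Optimality). *For all $N,D,L\ge1$ and $\delta\in(0,1]$, there is a model with $\mathcal L_1(T)\le\delta$ such that every gain and every compiler give*
$$\mathcal R_1(T,\mathcal F_L)\ge c\min\{1,L^{3/2}\delta\}.$$
*This holds even if the compiler may inspect $T$.*

*Proof.* See Section D.5. ∎

## 4 In-Context Function Composition

Following Hu et al. (2026), we consider composition within one call and across several calls.

### 4.1 One-Pass Composition

**Theorem 4.1** (Pretraining Forces One-Pass Composition). *Let $\epsilon\in(0,1)$, $\Lambda=L^m$ and $\log D\ge(2Nm\Lambda/\epsilon)^C$. There are a gain and an explicit modular compiler such that every model $T$ satisfies*
$$\mathcal R_m(T,\mathcal F_L)\le\epsilon+CN^{9/4}\Lambda^{3/2}m^2\,\mathcal L_m(T).$$

*Proof Sketch.* After rounding and recording intermediate values, each subroutine is a permutation of a finite set. Consecutive blocks share a Gaussian key whose columns represent that set. Block $i$ is a Gaussian network conditioned to send one key to the next, permuted by $f_i$. Permuting the columns of a Gaussian matrix preserves its law, so the concatenation has exactly the pretraining law. Section D.3 gives the full proof. ∎

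One can therefore compile each member of a library once per position and assemble the blocks freely. The bound holds for every resulting combination.

**Theorem 4.2** (Optimality in the Number of Subroutines). *For all $N,m\ge1$, $D\ge C^m$ and $\delta\in(0,1]$, there is a model with $\mathcal L_m(T)\le\delta$ such that every gain and every compiler, modular or not, give*
$$\mathcal R_m(T,\mathcal F_1)\ge c\min\{1,m^2\delta\}.$$

*Proof.* See Section D.5. ∎

The best model that ignores its input has loss of order $m^{-2}$. For nonexpansive subroutines, Theorem 4.1 says that beating this baseline by a factor independent of $m$ already forces compositional generalization.

### 4.2 Multi-Pass Composition

A single call has an error floor, because the model may simply fail on some inputs. Repetition removes the floor.

A *round* on a state $X\in\mathcal C$ makes $n_0$ independent calls with programs of length one and averages the unclipped outputs. Each call uses a fresh interface. The last column of $U_0$ is withheld from the compiler, so the padding coordinate contributes only noise. The output of one round is the state of the next.

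**Theorem 4.3** (Exact Loss Thresholds). *Let $k,D\ge1$ and $\gamma>0$.*

*(a) Suppose $\mathcal L_1(T)\le\lambda_{\ge k}-\gamma$. For all $N$ and $\epsilon\in(0,1)$, there are a gain, a compiler and $n_0\le(2N/\epsilon)^{C_\gamma}$ with the following property. For every polynomial map $f:\mathcal C\to[-1/\epsilon,1/\epsilon]^N$ of degree at most $k$ and every $X$, a round returns $f(X)$ within $\epsilon$ in each coordinate, with probability at least $1-\epsilon$. The compiler depends on $T$ only through two numbers.*

*(b) Some model has $\mathcal L_1(T)=\lambda_{\ge k}$ and, under every compiler with integrable outputs, its expected round output is a polynomial in $X$ of degree less than $k$.*

**Corollary 4.3.1** (Algorithm Emulation). *If $\mathcal L_1(T)\le\frac12-\frac1\pi-\gamma$, then re-prompting evaluates any Boolean circuit of size $s\ge2$ with $s^{C_\gamma}$ calls and success probability $0.99$ on each input. At loss exactly $\frac12-\frac1\pi$, there is a model whose rounds are all affine in expectation.*

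*Proof.* Both statements are proved in Section D.6. ∎

**Comparison with Existing Works.** The theorems of Hu et al. (2026) say that *some* Transformer interprets and composes prompts. Theorems 3.1 and 4.1 say that *every* model with low loss does so, and determine how the error scales with that loss. Du et al. (2024) observe empirically that abilities appear at thresholds of pretraining loss, regardless of model size. Theorem 4.3 proves a statement of this form for random programs.

# Appendix

## A Conclusion and Discussion

Average accuracy on random programs forces worst-case programmability. The same argument covers other prompt formats. For example, $T$ may use independent coins to replace $P$ by input-output demonstrations of $F_P$. Theorems 3.1, 3.2 and 4.1 still apply, by conditioning on those coins, because their bounds are affine in the loss.

The results have four limits.

1. We assume low loss and do not analyze the optimizer that attains it.
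2. The pretraining distribution is synthetic, and the one-pass guarantee uses the pretraining length $m$.
3. The width in Theorems 3.1 and 4.1 is exponential in a polynomial of $N,m,\Lambda,1/\epsilon$. For a single map, this is worse in $\epsilon$ than the size reported by Hu et al. (2026). Theorems 3.2 and 4.3 avoid this cost.
4. The lower bounds concern arbitrary models and treat $L$ and $m$ separately. We do not claim that the power of $N$ is optimal.

## B Related Work

**Universality of Prompting.** Wang et al. (2023), Petrov et al. (2024) and Hu et al. (2026) construct universal promptable Transformers. Hsu & Lai (2026) prove universality for one random attention layer. Liu et al. (2026) show that random Transformers simulate others through a target-dependent embedding. Our embedding is independent of the target, and our one-pass prompts are independent of the weights.

**From Loss to Downstream Ability.** Saunshi et al. (2021) and Wies et al. (2023) transfer low loss to tasks tied to the pretraining distribution. Arora & Goyal (2023) derive competence on most tuples of skills from a random graph model. Kong et al. (2026) obtain compositional generalization under a local coverage condition. Tong et al. (2026) handle unsupported prompts up to a separate transport error. To our knowledge, no earlier result derives worst-case universality or composition from the loss alone.

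**Random Self-Reducibility.** Passing from average-case to worst-case correctness by randomizing queries is classical (Lipton, 1991; Blum et al., 1993). Goldwasser et al. (2024) use it to remove backdoors from models of linear, polynomial and Fourier-heavy functions. These reductions recover the function the model was meant to compute, using several queries. Our one-pass theorems use one query and obtain every Lipschitz function through one frozen interface.

**Borrowed Techniques.** The shared keys are a Gaussian version of Kilian's (1988) randomization, and recording intermediate values follows Bennett (1973). Hypercontractivity serves as a sampling tool in Klartag & Regev (2011). The readout is a random-feature expansion (Rahimi & Recht, 2007). The reweighted telescoping sum in Lemma 3.2 parallels Rhee & Glynn (2015). The kernel facts below come from Cho & Saul (2009), Daniely et al. (2016) and Hayou et al. (2019).

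## C Supplementary Theoretical Background

### C.1 The ReLU Kernel

For standard normal $u,u'$ with correlation $t$,
$$K(t):=\mathbb E\,\sigma(u)\sigma(u')=\sum_k\lambda_kt^k=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
Thus $K$ is $1$-Lipschitz, $K(1)=K'(1)=1$, $\lambda_0=1/\pi$ and $\lambda_1=1/2$. Since $K''(t)=1/(\pi\sqrt{1-t^2})$, we have $\lambda_k\asymp k^{-5/2}$ for even $k\ge2$, and $\lambda_k=0$ for odd $k\ge3$. Hence, for $k\ge1$,
$$\sum_{k\le j<2k}\lambda_j\asymp\lambda_{\ge k}\asymp k^{-3/2}.\tag{1}$$

Let $K_j$ be the $j$-fold iterate of $K$, with $K_0(t)=t$. Its Taylor coefficients form a probability distribution of mean $1$. The numbers $\beta_j:=1-K_j(0)$ satisfy
$$\beta_j-\beta_{j+1}=\frac1\pi\int_0^{\beta_j}\arccos(1-s)\,ds\in\big[c\beta_j^{3/2},\ \beta_j^{3/2}/3\big].$$
So $\beta_{j+1}^{-1/2}-\beta_j^{-1/2}\asymp1$, and
$$\beta_j\asymp(j+1)^{-2}.\tag{2}$$

**Lemma C.1** (Kernel Propagation). *Let $u,u'\in\mathbb R^D$ be independent of a Gaussian program $P$ of length $j$. For $t\in[-1,1]$, let $\Delta$ be the largest of $|\|u\|^2-1|$, $|\|u'\|^2-1|$ and $|\langle u,u'\rangle-t|$. Then*
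$$\big\|\langle F_P(u),F_P(u')\rangle-K_j(t)\big\|_{L^p}\le C_p^{\,j}\big(\|\Delta\|_{L^p}+D^{-1/2}\big).$$

*Proof.* Put $w=\|u\|\|u'\|$ and write $\langle u,u'\rangle=ws$ with $|s|\le1$. After one block, the inner product has conditional mean $wK(s)$. Since $|w-1|\le\Delta$ and $|s-t|\le2\Delta$, this is within $3\Delta$ of $K(t)$. Each layer averages $D$ conditionally independent subexponential terms, so the fluctuation has conditional $L^p$ norm at most $C_p(1+\Delta)D^{-1/2}$. The squared norms obey the same bounds. Iterate. ∎

### C.2 Hermite Lifts

**Lemma C.2.** *For each polynomial $p$ of degree at most $k$ on $\mathcal C$, there is a polynomial $\psi_{k,p}$ of degree at most $k$ on $\mathbb R^{N+2}$ such that, for Gaussian $\xi$ and every $X$,*
$$\mathbb E\big[\psi_{k,p}(\xi)\mid\xi^\top y(X)=u\big]=p(X)\,h_k(u).$$
*It is linear in $p$, ignores the last coordinate, and has coefficients at most $(2N(k+1))^{Ck}\|p\|_\infty$.*

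*Proof.* Use the constant first coordinate of $y$ to write $p(X)=\sum_{|\alpha|=k}c_\alpha y(X)^\alpha$ without the last coordinate. Set $\psi_{k,p}=\sum_\alpha c_\alpha\mathrm{He}_\alpha/\sqrt{k!}$, where $\mathrm{He}$ denotes the monic Hermite polynomials. For a unit vector $y$,
$$\mathbb E\big[e^{t^\top\xi-|t|^2/2}\mid\xi^\top y=u\big]=e^{(t^\top y)u-(t^\top y)^2/2}.$$
Comparing coefficients gives $\mathbb E[\mathrm{He}_\alpha(\xi)\mid u]=y^\alpha\mathrm{He}_k(u)$. The coefficient bound follows by expanding $p$ in products of Chebyshev polynomials. ∎

### C.3 Standard Tools

- **Hypercontractivity** (Nelson, 1973). Let $\mathsf N_\eta u(R):=\mathbb E_{R'}\,u(\eta R+\sqrt{1-\eta^2}R')$. For $q\ge2$, the operator $\mathsf N_{1/\sqrt{q-1}}$ is a contraction from $L^2$ to $L^q$. Consequently, if $\mathbb Eu=0$ and $\eta\sqrt{q-1}\le1$, then $\|\mathsf N_\eta u\|_{L^q}\le\eta\sqrt{q-1}\,\|u\|_{L^2}$.
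- **Jackson kernels.** For each integer $r\ge0$ there is an even trigonometric probability density on $[-\pi,\pi]$ with degree at most $r$ and second moment at most $C(r+1)^{-2}$.
- **Square roots.** Positive semidefinite matrices satisfy $\|G^{1/2}-H^{1/2}\|_{\rm op}\le\|G-H\|_{\rm op}^{1/2}$.
- **Fejér's lemma.** If $w\in L^1(\mathbb R)$ and $p\in[0,1]$, then $\int w(t)\mathbf 1\{\operatorname{frac}(jt)<p\}\,dt\to p\int w$ as $j\to\infty$.

A *random polar factor* of a tall matrix $\Phi$ is a uniformly random $A$ with $A^\top A=I$ and $\Phi=A(\Phi^\top\Phi)^{1/2}$. For orthogonal $\Pi$, the matrix $A\Pi$ is then a random polar factor of $\Phi\Pi$.

## D Proofs of Main Text

### D.1 Proof of Lemma 3.1

Since $\mathrm d^2\le4$, we may assume $\mathcal L_m(T)\le1$. Write $T$ for $T(P,z)$, so that $\mathbb E\|T\|^2\le4$.

We have $R=\eta\widehat R+\sqrt{1-\eta^2}R''$, where $R''$ is Gaussian and independent of $(U_0,\widehat R,P,(r_a))$. By hypothesis 1, the output before clipping is
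$$\sum_a\langle r_a,T\rangle\,c_{\tau,a}+\mathbf n,\qquad \mathbf n:=\frac{\kappa\sqrt{1-\eta^2}}D\,R''^\top T.\tag{3}$$

**Step 1: Errors reach only the conditional mean.** Work in the reference experiment with $X$ fixed. The pair $(P,z)$ has the pretraining law. Put $e=T-F_P(z)$ and $\hat e=e/\|e\|$, with $\hat e=0$ if $e=0$. Put $\bar r_a=\mathbb E[r_a\mid P,z]$ and $\vartheta=(\epsilon/|S|)^4$.

Conditional independence gives $\langle\bar r_a,\bar r_{a'}\rangle=\mathbb E[\langle r_a,r'_{a'}\rangle\mid P,z]$. This is within $\vartheta$ of $Q_{aa'}$ in $L^2$.

The vector $\hat e$ is determined by $(P,z)$. Bounding the operator norm of the conditional covariance of $r_a$ by its Hilbert–Schmidt norm gives
$$\mathbb E[\langle r_a-\bar r_a,\hat e\rangle^2\mid P,z]\le\mathbb E[\langle r_a-\bar r_a,r'_a-\bar r_a\rangle^2\mid P,z]^{1/2}.$$
With $\Delta=\langle r_a,r_a'\rangle-Q_{aa}$, the inner product on the right equals
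$$\Delta-\mathbb E[\Delta\mid P,z,r_a]-\mathbb E[\Delta\mid P,z,r'_a]+\mathbb E[\Delta\mid P,z].$$
Hence $\mathbb E\langle r_a-\bar r_a,\hat e\rangle^2\le4\vartheta$. It follows that
$$\Xi:=\sum_a|\langle r_a,F_P(z)\rangle-b_a|+\sum_{a,a'}|\langle\bar r_a,\bar r_{a'}\rangle-Q_{aa'}|+\sum_a|\langle r_a-\bar r_a,\hat e\rangle|$$
has mean at most $4|S|^2\sqrt\vartheta=4\epsilon^2$.

**Step 2: One error bound for all targets.** The event $\mathcal G=\{\Xi\le\epsilon,\ \|T\|\le1/\epsilon\}$ fails with probability at most $8\epsilon$. On $\mathcal G$, every vector $c$ in hypothesis 3 has $\|\sum_ac_a\bar r_a\|^2\le\mathsf A+1$. Therefore
$$\Big|\sum_ac_a\langle r_a,T\rangle-g_\tau(X)_\ell\Big|\le3\epsilon+(\sqrt{\mathsf A+1}+1)\|e\|\le3\epsilon+3\sqrt{\mathsf A}\,\|e\|.$$
Let $\mathcal B=\min\{4,9\mathsf A\|e\|^2\}$ on $\mathcal G$, and $\mathcal B=4$ otherwise. By (3) and clipping,
$$\|T_P(X)-g_\tau(X)\|_\infty^2\le32\epsilon^2+2\mathcal B+4\cdot\mathbf 1\{\mathcal G,\ \|\mathbf n\|_\infty>\epsilon\}.\tag{4}$$
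Here $\mathcal B$ is one function of $(X,U_0,P,(r_a))$, the same for all $\tau$. Also $\mathbb E\mathcal B\le32\epsilon+9\mathsf A\mathcal L_m(T)$.

**Step 3: Freezing the interface.** Fix $U_0$ and let $X$ be uniform. Under procedure $\tau$, put $u_\tau(\widehat R)=\mathbb E[\mathcal B\mid U_0,\widehat R]\in[0,4]$. By hypothesis 1, its mean $\bar u(U_0)$ does not depend on $\tau$. Moreover, $\mathbb E[\mathcal B\mid U_0,R]=\mathsf N_\eta u_\tau(R)$. Hypercontractivity gives
$$\mathbb E_R\max_\tau|\mathsf N_\eta u_\tau-\bar u|\le|\mathcal T|^{1/q}\cdot4\eta\sqrt q\le11\epsilon.$$
So the term $2\mathcal B$ in (4) contributes at most $2\mathbb E\mathcal B+22\epsilon$ to the risk.

**Step 4: The noise.** The event $\mathcal G$ is independent of $R''$. On $\mathcal G$, each coordinate of $\mathbf n$ is conditionally Gaussian with standard deviation at most $\kappa/(\epsilon\sqrt D)$. The last event in (4) thus has probability at most
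$$2N\exp\big(-\epsilon^4D/(2\kappa^2)\big)\le\epsilon/|\mathcal T|.$$
For this term, bound the maximum over $\tau$ by the sum. ∎

### D.2 Proof of Lemma 3.2

Substitute $X=\cos\vartheta$ coordinatewise. Let $\mathcal J_i$ convolve each angle with a Jackson kernel of degree at most $\lfloor2^i/N\rfloor$. Then $\mathcal J_iu$ is a polynomial in $X$ of total degree at most $2^i$, and $\|\mathcal J_iu\|_\infty\le\|u\|_\infty$.

Put $H=N^{3/2}\Lambda$. The random shift of the angles has expected Euclidean length at most $CN^{3/2}2^{-i}$. So for $2^i<J$,
$$\|\mathcal J_iu-g\|_\infty\le CH2^{-i}+1/J\le C'H2^{-i}.$$

Let $\mathcal J_{-1}=0$ and $w_i=\sum_{2^i\le k<2^{i+1}}\lambda_k$. Define
$$p_k:=(\mathcal J_i-\mathcal J_{i-1})/w_i\qquad\text{for }2^i\le k<2^{i+1}.$$
The norm bound follows from (1). The sum $\sum_k\lambda_kp_k$ telescopes to $\mathcal J_i$ with $2^i=J/2$, which gives the first inequality. For the second,
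$$\sum_k\lambda_kp_k[u]^2\le C\sum_{i\ge0}2^{3i/2}\min\{1,H2^{-i}\}^2\le CH^{3/2}.\qquad∎$$

### D.3 Proof of Theorem 4.1

We verify the hypotheses of Lemma 3.1, and rescale $\epsilon$ by a constant at the end. Let $J$ be the least power of two exceeding $C_0N^{3/2}m^2\Lambda/\epsilon$, for a large constant $C_0$. Call a number *moderate* if it is at most $\exp(J^C)$.

**Step 1: Subroutines as permutations.** Divide $\mathcal C$ into $J^{2N}$ equal cubes. Let $\Gamma$ be the set of centers, and let $[\,\cdot\,]$ round to $\Gamma$. Give $\Gamma$ any cyclic group law $\oplus$, with identity $o$.

Let $S=\Gamma^{m+1}$, with elements $a=(a_0,\dots,a_m)$. The subroutine $f_i$ defines a permutation $\pi_i$ of $S$ that replaces $a_i$ by $a_i\oplus[f_i(a_{i-1})]$. Put $\pi=\pi_m\circ\dots\circ\pi_1$.

For $a=(x,o,\dots,o)$, let $\chi_a$ be the indicator of the cube centered at $x$. For all other $a$, let $\chi_a=0$. Each rounding costs at most $J^{-2}$, so
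$$\Big\|\sum_a\pi(a)_m\,\chi_a-f_m\circ\dots\circ f_1\Big\|_\infty\le(m+1)\Lambda J^{-2}\le1/J.\tag{5}$$

Let $\mathcal T$ be the set of tuples $(\pi_1,\dots,\pi_m)$ that arise from $\mathcal F_L$. Both $|S|$ and $\log|\mathcal T|\le m|\Gamma|\log|\Gamma|$ are moderate. For each $\tau\in\mathcal T$, let $g_\tau$ be the composition of one representative tuple, and set $c_{\tau,a}=\pi(a)_m$. By (5), every tuple that yields $\tau$ has composition within $2/J$ of $g_\tau$.

**Step 2: Features and anchors.** Using Lemmas 3.2 and C.2, define
$$\psi_a=\sum_{1\le k<J}\hat\sigma_k\psi_{k,p_k[\chi_a]}\quad(a\in S),\qquad\psi_*=\sum_{0\le k<J}\hat\sigma_k\psi_{k,1},\qquad\psi_\circ=0.$$
Let $\psi$ be the vector of these functions, and let $\Sigma=\mathbb E\,\psi(\xi)\psi(\xi)^\top$. The number $M=4(1+\|\Sigma\|_{\rm op})$ is moderate. For a small $\rho$ chosen below and an independent Gaussian vector $\zeta$, put
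$$\varphi(\xi,\zeta)=\rho\,\psi(\xi)+(I-\rho^2\Sigma)^{1/2}\zeta,\qquad\text{so that }\ \mathbb E\,\varphi\varphi^\top=I.\tag{6}$$

Let $\mathcal A=\{0,\frac1{2J},\dots,\frac12\}^2$, and call the elements of $\mathcal I=S\times\mathcal A$ *anchors*. Let $\Omega$ be the matrix whose column $(a,s,t)$ is the unit vector
$$s\,e_a+t\,e_*+\sqrt{1-s^2-t^2}\,e_\circ.$$
Set $G_1=\Omega^\top\Omega$ and $G_{i+1}=K(G_i)$, applied entrywise. These are correlation matrices. Their entries depend on $a,a'$ only through whether $a=a'$. So they and their square roots commute with the permutation matrices
$$\Pi_i:\ e_{(a,s,t)}\mapsto e_{(\pi_i(a),s,t)}.$$

**Step 3: Readout weights.** Write $K_{m-1}(t)=\sum_k\nu_kt^k$ and $\bar\lambda=\sum_{k<J}\lambda_k$. The distributions $(\lambda_k)$ and $(\nu_k)$ have mean one. Hence $\bar\lambda\ge1-1/J$ and, by (2),
$$Z:=\sum_{k=1}^J\nu_k\bar\lambda^{k-1}\ge\beta_{m-1}-\frac2J\ge\frac c{m^2}.\tag{7}$$
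Choose real weights $\mu$ on $\mathcal A$ such that, for $0\le i,j\le J$,
$$\sum_{s,t}\mu(s,t)s^it^j=\begin{cases}\rho^{-k}/(kZ)&\text{if }(i,j)=(1,k-1)\text{ with }1\le k\le J,\\0&\text{otherwise.}\end{cases}\tag{8}$$
Lagrange interpolation gives such weights. For $\rho\le1$ they satisfy $\sum|\mu|\le M_1\rho^{-J}$, where $M_1\ge1$ is moderate and independent of $\rho$. Now fix
$$\rho=\epsilon/(|S|M_1M^{J+1}).$$

Let $B\in\mathbb R^{\mathcal I\times N}$ have row $\mu(s,t)a_m^\top$ at index $(a,s,t)$. By symmetry of the grid, $\sum_aa_m=0$ and $\sum_aa_ma_m^\top$ is a scalar matrix. The form of $G_m$ then makes $B^\top G_mB$ a scalar matrix. So
$$G_m^{1/2}B=\kappa_0O,\qquad O^\top O=I_N,$$
with $\kappa_0$ moderate. Neither $\kappa_0$ nor $O$ depends on the subroutines.

**Step 4: The compiler.** Draw Gaussian keys $U_1,\dots,U_{m-1}\in\mathbb R^{D\times\mathcal I}$. Put $U_m=\widehat RO^\top+U'(I-OO^\top)$, with $U'$ a fresh Gaussian matrix.

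To compile $f_i$, draw a Gaussian $W_i$ and form $\Phi_i\in\mathbb R^{D\times\mathcal I}$ as follows.

- For $i=1$, row $j$ is $\varphi(\xi_j,\zeta_j)^\top\Omega$. Here $\xi_j^\top$ is row $j$ of $W_1U_0/\sqrt D$, and $\zeta_j$ is fresh.
- For $i\ge2$, set $\Phi_i=\sigma(W_iU_{i-1}G_{i-1}^{1/2}/\sqrt D)$.

Let $A_i$ be a random polar factor of $\Phi_i$. Output the block $P_{i,f_i}=(W_i,V_i)$, where
$$V_i=U_i\Pi_iA_i^\top+V_i'(I-A_iA_i^\top)$$
and $V'_i$ is a fresh Gaussian matrix. This compiler is modular.

**Step 5: Hiding.** When $\widehat R$ is Gaussian and independent of $U_0$, the matrices $U_0,\dots,U_m$ are independent and Gaussian. Condition on $U_0,\dots,U_{i-1}$, the earlier blocks, $W_i$ and $A_i$. The key $U_i$ is still fresh, so $V_i$ is Gaussian.

Define
$$\widetilde U_i=U_i\Pi_i\cdots\Pi_1,\qquad\widetilde\Phi_i=\Phi_i\Pi_{i-1}\cdots\Pi_1,\qquad\widetilde A_i=A_i\Pi_{i-1}\cdots\Pi_1,\qquad Y_i=\widetilde U_iG_i^{1/2}.$$
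Then $\widetilde A_i$ is a random polar factor of $\widetilde\Phi_i$. The commutation in Step 2 gives
$$\widetilde\Phi_1=\Phi_1,\qquad\widetilde\Phi_i=\sigma(W_iY_{i-1}/\sqrt D)\quad(i\ge2),\qquad\widetilde U_i=V_i\widetilde A_i.\tag{9}$$
The recursion (9) does not involve the subroutines. We take it, with independent Gaussian $U_0$ and $P$, as the reference experiment, and set
$$r_a=\sum_{s,t}\mu(s,t)\,Y_me_{(a,s,t)}.$$
With $\Pi=\Pi_m\cdots\Pi_1$,
$$\kappa_0\widehat R=U_mG_m^{1/2}B=Y_m\Pi^\top B=\sum_ar_a\,\pi(a)_m^\top.$$
This is hypothesis 1.

**Step 6: Concentration.** Work in the reference experiment with $X$ fixed. Write $\approx$ when the difference has $L^p$ norm at most $\exp(J^{C_p})D^{-c}$ for every fixed $p$, uniformly in $X$ and all indices. Vectors are compared in $\|\cdot\|$, and matrices with $D$ rows are compared columnwise.

Obtain the replica by resampling $U_0$ given $z=U_0y(X)$, and resampling the private coins. The matrices $U_0,U_0'$ are independent of $P$. Their paired rows are independent copies of $(\xi,\xi')$, two Gaussian vectors that are conditionally independent given their common projection $u=\xi^\top y(X)$. Put
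$$\alpha_a=\sum_k\lambda_kp_k[\chi_a](X),\qquad \omega_{aa'}=\sum_k\lambda_kp_k[\chi_a](X)\,p_k[\chi_{a'}](X).$$
Take anchors $\iota=(a,s,t)$ and $\iota'=(a',s',t')$. Lemma C.2 and orthonormality of the $h_k$ give
$$\mathbb E[(\varphi^\top\Omega)_\iota\,\sigma(u)]=\rho(s\alpha_a+t\bar\lambda)=:x_\iota,$$
$$\mathbb E[(\varphi^\top\Omega)_\iota(\varphi'^\top\Omega)_{\iota'}]=\rho^2(ss'\omega_{aa'}+st'\alpha_a+ts'\alpha_{a'}+tt'\bar\lambda)=:x_{\iota\iota'}.$$

*The first block.* Given $(U_0,U_0')$, the pairs $(\xi_j,\xi_j')$ are independent and normal. Their covariance is the empirical covariance of the rows of $[U_0,U_0']$, which is $\approx$ that of $(\xi,\xi')$. Couple the two laws through the square roots of their covariances.

The functions being averaged are products of two factors, each a ReLU of a linear form or a polynomial of degree less than $J$ with moderate coefficients. Their values and local Lipschitz constants have $L^p$ norms at most $\exp(J^{C_p})$. The square-root inequality and the moment bound for averages of independent variables therefore give
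$$\Phi_1^\top\Phi_1/D\approx G_1,\qquad\langle\Phi_1e_\iota,\sigma(W_1z/\sqrt D)\rangle\approx x_\iota,\qquad\langle\Phi_1e_\iota,\Phi'_1e_{\iota'}\rangle\approx x_{\iota\iota'},$$
and $\|\sigma(W_1z/\sqrt D)\|^2\approx1$. The matrix $V_1/\sqrt D$ is independent of these vectors, so it preserves their inner products up to $\approx$.

*The later blocks.* Each $\widetilde U_{i-1}$ is exactly Gaussian and independent of $W_i$. So $Y_{i-1}^\top Y_{i-1}/D\approx G_{i-1}$, and the one-layer estimate in Lemma C.1 gives $\widetilde\Phi_i^\top\widetilde\Phi_i/D\approx G_i$. These errors do not accumulate with $i$. For all $i\ge1$, the square-root inequality yields
$$V_i\widetilde\Phi_i/\sqrt D=\widetilde U_i(\widetilde\Phi_i^\top\widetilde\Phi_i/D)^{1/2}\approx Y_i.$$
For $i\ge2$, the left side is $F_{\theta_i}(Y_{i-1})$. The Lipschitz constant of a composition of at most $m$ Gaussian blocks has $L^p$ norm at most $C_p^m$. Telescoping gives
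$$Y_m\approx F_{\theta_m}\circ\dots\circ F_{\theta_2}(V_1\Phi_1/\sqrt D),$$
and the same holds for the replica. Lemma C.1 now shows that
$$\langle r_a,F_P(z)\rangle\approx b_a:=\sum_{s,t}\mu(s,t)K_{m-1}(x_\iota),$$
$$\langle r_a,r'_{a'}\rangle\approx Q_{aa'}:=\sum_{s,t,s',t'}\mu(s,t)\mu(s',t')K_{m-1}(x_{\iota\iota'}).$$
So hypothesis 2 holds when $\log D\ge J^C$.

**Step 7: Signal and overlap.** Expand $K_{m-1}$ in its Taylor series. We have $|x_\iota|\le\rho M$ and $|x_{\iota\iota'}|\le\rho^2M$. By the choice of $\rho$, degrees above $J$ contribute at most $\epsilon/|S|$ to $b_a$ and at most $(\epsilon/|S|)^2$ to $Q_{aa'}$.

By (8), degree $0$ contributes nothing. A degree $k$ with $1\le k\le J$ contributes
$$\frac{\nu_k\bar\lambda^{k-1}}Z\,\alpha_a\ \text{ to }b_a,\qquad\frac{\nu_k\bar\lambda^{k-1}}{Z^2}\Big(\frac1k\,\omega_{aa'}+\frac{k-1}k\cdot\frac{\alpha_a\alpha_{a'}}{\bar\lambda}\Big)\ \text{ to }Q_{aa'}.$$

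Take $c=(c_{\tau,a,\ell})_a$ and put $\tilde g=\sum_ac_a\chi_a$. By linearity,
$$c^\top\alpha=\sum_k\lambda_kp_k[\tilde g](X),\qquad c^\top\omega c=\sum_k\lambda_kp_k[\tilde g](X)^2.$$
Cauchy–Schwarz gives $(c^\top\alpha)^2\le\bar\lambda\,c^\top\omega c$. By (5), Lemma 3.2 applies to $\tilde g$ and the $\ell$-th coordinate of $g_\tau$. Together with (7), it gives
$$|c^\top b-g_\tau(X)_\ell|\le2\epsilon,\qquad c^\top Qc\le\frac{c^\top\omega c}Z+1\le CN^{9/4}\Lambda^{3/2}m^2.$$
This is hypothesis 3. Since $\kappa_0$ and $\log|\mathcal T|$ are moderate, the width condition of Lemma 3.1 also holds when $\log D\ge J^C$. ∎

### D.4 Proof of Theorem 3.2

Let $(\chi_a)_{a\in S}$ list the monomials of degree at most $k$, followed by $N$ zero functions. Put
$$w=\sum_{k\le j<2k}\lambda_j,\qquad\psi_a=\frac1w\sum_{k\le j<2k}\hat\sigma_j\psi_{j,\chi_a}.$$
Define $\varphi$ by (6) with $\rho=(1+\|\Sigma\|_{\rm op})^{-1/2}$. Form $W$, $\Phi$ and its random polar factor $A$ as for the first block in Section D.3, with $\Omega=I$.

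Let $\mathcal T$ be an $\epsilon$-net of $\mathcal P_k$ in the uniform norm, with $\log|\mathcal T|\le N(N+1)^k\log(3/\epsilon)$. The monomial coefficient matrix $B_f$ of each $f\in\mathcal T$ has operator norm at most some $M\le(2N)^{C_k}$. So the stacked matrix
$$O_f=\big[B_f/M;\ (I-B_f^\top B_f/M^2)^{1/2}\big]$$
has orthonormal columns. With $A_f=AO_f$ and a fresh Gaussian $V'$, set
$$V=\widehat RA_f^\top+V'(I-A_fA_f^\top),\qquad r_a=(M/\rho)\,VAe_a.$$
Given $(U_0,W,A)$, the matrix $V$ is Gaussian, and $VAO_f=\widehat R$. Hypothesis 1 of Lemma 3.1 thus holds with $\kappa_0=M/\rho$ and with $c_{f,a}$ the rows of $O_f$.

Step 6 of Section D.3 applies with $m=1$. All dimensions and moments in that step are now at most $(2N)^{C_k}$. It gives hypothesis 2 with
$$b_a=M\chi_a(X),\qquad Q_{aa'}=M^2\chi_a(X)\chi_{a'}(X)/w.$$
Then $c^\top b=f(X)_\ell$, and $c^\top Qc=f(X)_\ell^2/w\le Ck^{3/2}$ by (1). Apply Lemma 3.1 and rescale $\epsilon$. ∎

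### D.5 Proofs of Theorems 3.3 and 4.2

Let $w_i$ be the rows of $W$, let $\hat w_i=w_i/|w_i|$, and let $v_i$ be the columns of $V$. Define
$$F^{(j)}_\theta(z):=\frac1D\sum_iv_i\,|w_i|\,h_j(\hat w_i^\top z),\tag{10}$$
omitting zero rows. These maps are orthonormal under $\mathbb E\langle\cdot,\cdot\rangle$. By homogeneity of $\sigma$, we have $F_\theta=\sum_j\hat\sigma_jF_\theta^{(j)}$ in $L^2$.

**Step 1: A weak predictor.** We choose a predictor $T^0$ and a target. We then examine the first output coordinate on any line in $\mathcal C$ parallel to the first axis.

*For Theorem 4.2,* let $T^0(P,z)=\mathbb E_{z'}F_P(z')$. Its loss is $1-\mathbb E\langle F_P(z),F_P(z')\rangle$ for independent $z,z'$. By Lemma C.1 and (2), this is at most $Cm^{-2}$. Let every subroutine be the identity. For every prompt, $T^0_P$ is constant. So it errs by at least $1/2$ throughout one of the intervals $[-1,-\frac12]$ and $[\frac12,1]$.

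*For Theorem 3.3 with $L<\pi$,* use the same choice with $m=1$. The loss of $T^0$ is at most $1$ for every $D$.

*For Theorem 3.3 with $L\ge\pi$,* let $k=\lfloor L/(4\pi)\rfloor$ and $T^0=\sum_{j\le k}\hat\sigma_jF^{(j)}$. Its loss is $\lambda_{\ge k+1}\le CL^{-3/2}$. Take the target $(\sin(LX_1),0,\dots,0)$.

Along the line, $y(X)$ moves on a circular arc. For every prompt, the unclipped output is a trigonometric polynomial of degree at most $k$ in the angle. It therefore vanishes identically or has at most $2k$ zeros. The line contains $\lfloor L/\pi\rfloor\ge4k$ disjoint open periods of the target. Each contains two intervals of length $2\pi/(3L)$, on which the target is at least $1/2$ and at most $-1/2$ respectively. In at least half of these periods the output does not change sign, so it errs by at least $1/2$ throughout one of the two intervals.

In each case we have a fixed finite list of intervals. For every prompt and every line, $T^0_P$ errs by at least $1/2$ on members of this list of total length at least $c$.

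**Step 2: Mixing with the exact executor.** Put $p=\min\{1,\delta/(2\mathcal L_m(T^0))\}$. Let $T$ equal $T^0$ when $\operatorname{frac}(jz_1)<p$, and equal $F_P(z)$ otherwise. By Fejér's lemma, $\mathcal L_m(T)\to p\,\mathcal L_m(T^0)\le\delta/2$ as $j\to\infty$.

For almost every $U_0$, the coordinate $(U_0y(X))_1$ is a nonconstant analytic function on each line. It therefore pushes Lebesgue measure forward to an absolutely continuous measure. By Fejér's lemma, $T$ uses $T^0$ on a fraction of each listed interval that tends to $p$.

The smallest of these fractions bounds the error on that line from below, up to a constant, for all prompts, readouts and gains at once. Average over lines and $U_0$, using bounded convergence. For large $j$, the risk is at least $cp$. ∎

### D.6 Proofs of Theorem 4.3 and Corollary 4.3.1

**Step 1: A useful Hermite degree.** With $F^{(j)}$ from (10), put $t_j=\mathbb E\langle T,F^{(j)}\rangle$. By (1), choose $j_0\le C\gamma^{-2/3}$ with $\lambda_{\ge j_0}\le\gamma/2$. Bessel's inequality gives
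$$\sum_{k\le j<j_0}(\hat\sigma_j-t_j)^2\le\lambda_{\ge k}-\gamma\le\sum_{k\le j<j_0}\hat\sigma_j^2-\gamma/2.$$
Hence $\sum_{k\le j<j_0}\hat\sigma_jt_j\ge\gamma/4$. Since $\sum_j|\hat\sigma_j|<\infty$, some $j\in[k,j_0)$ has $|t_j|\ge c\gamma$. The compiler uses the two numbers $j$ and $t_j$.

**Step 2: One nearly unbiased call.** Draw a Gaussian $W$ and define $\Phi\in\mathbb R^{D\times N}$ by
$$\Phi_{i\ell}=\frac{|w_i|}{t_j\sqrt D}\,\psi_{j,f_\ell}(U_0^\top\hat w_i).$$
This does not use the last column of $U_0$. Put $\phi=\|\Phi\|_F/\sqrt D$. By Lemma C.2, $\|\phi\|_{L^4}\le(2N/\epsilon)^{C_\gamma}$.

Let $A=\Phi/(\kappa\sqrt D)$ if $\phi\le\kappa$, and $A=0$ otherwise. With a fresh Gaussian $V'$, set
$$V=RA^\top+V'(I-AA^\top)^{1/2}.$$
Then $V$ is Gaussian and independent of $(U_0,W)$, and $\mathbb E[R\mid U_0,W,V]=VA$. So coordinate $\ell$ of the output has mean
$$\mathbb E\big[\mathbf 1\{\phi\le\kappa\}\,\langle V\Phi e_\ell/\sqrt D,\ T\rangle\big].$$
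By Lemma C.2, $\mathbb E[V\Phi e_\ell/\sqrt D\mid W,V,z]=f_\ell(X)F^{(j)}_\theta(z)/t_j$. Without the indicator, the mean is therefore exactly $f_\ell(X)$. Since $\mathbb E\|T\|^2\le4$, Cauchy–Schwarz bounds the bias by
$$2\,\mathbb E[\phi^2\mathbf 1\{\phi>\kappa\}]^{1/2}\le2\|\phi\|_{L^4}^2/\kappa.$$
A gain $\kappa\le(2N/\epsilon)^{C_\gamma}$ makes this at most $\epsilon/2$ for all admissible $f$.

**Step 3: Averaging.** By Hölder's inequality, each output coordinate has $L^{3/2}$ norm at most $C\kappa$. Independent centered variables satisfy $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$ (von Bahr & Esseen, 1965). So the average of $n_0$ calls is within $C\kappa n_0^{-1/3}$ of its mean in $L^{3/2}$. Markov's inequality and a union bound over coordinates prove (a).

**Step 4: Sharpness.** The model $T=\sum_{j<k}\hat\sigma_jF^{(j)}$ has loss $\lambda_{\ge k}$ and degree less than $k$ in $z$. Averaging over the withheld column of $U_0$ removes odd powers of the last coordinate of $y(X)$. The square of that coordinate is quadratic in $X$. So the expected output has degree less than $k$ in $X$, which proves (b).

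**Step 5: Circuits.** We have $\lambda_{\ge2}=\frac12-\frac1\pi$. Convert the circuit to $O(s)$ NAND gates. Store each wire value $x\in\{0,1\}$ as $x/2$, with one spare coordinate per wire.

A gate $1-xx'$ takes one quadratic round. After each gate, apply $x\mapsto3x^2-2x^3$ to every wire. This takes two quadratic rounds, using the spare coordinates for $x^2$, and reduces an error $\Delta$ to $O(\Delta^2+\epsilon)$.

Take $\epsilon=c/s$. With probability $0.99$, all $O(s)$ rounds succeed. On that event, all errors stay below a small constant and all states stay in $\mathcal C$. The last sentence of the corollary is part (b) with $k=2$. ∎
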